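\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Keff}{K_{\mathrm{eff}}}

\begin{document}

\title{Robust quantum models need large Lipschitz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Penalizing the Lipschitz bound $L_\Theta$ of a quantum model, i.e., the total norm of its data encoding, is an established way to promote adversarial robustness.
We prove that, in high dimension, a small value of $L_\Theta$ rules robustness out.
If the data have variance at most $\sigma^2$ in every direction, then a quantum model can keep a constant classification margin only up to the Euclidean radius $O(\sigma(\sigma L_\Theta)^{3/2})$, whatever its number of qubits and gates.
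The exponent $3/2$ is optimal.
For $n$ well-conditioned data points, we determine up to universal constants the smallest Lipschitz bound for every radius up to a constant and every number of re-uploading layers.
Fitting the data costs $n^{1/2}$, whereas a constant radius costs $n^{5/6}$ with re-uploading and $n$ without it.
Hence, the globally optimal regularized models have radius $O(n^{-1/2})$ for every positive regularization parameter.
For $d^\nu$ random points in dimension $d$, we find the exact exponent of the cost of robustness, for fixed encodings when $\nu\geq1$ and for trainable encodings when $\nu\geq7$.
Training the encoding saves a polynomial factor at $\nu=1$ and at most a constant factor for $\nu\geq7$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Machine learning (ML) models for high-dimensional data can often be misled by perturbations that are much smaller than the distance between the classes~\cite{szegedy}.
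A standard defense is to compute from the model parameters a number $L$ with
\begin{align}
|f(x)-f(x')|\leq L\|x-x'\|\quad\text{for all }x,x'\in\mathbb{R}^d,
\end{align}
and to keep this Lipschitz bound small during training~\cite{szegedy,tsuzuku}.
A point classified with margin $\mu$ is then safe within the radius $\mu/L$.

Quantum models are also exposed to adversarial attacks~\cite{lu}.
For data re-uploading circuits~\cite{perez} with trainable encoding, Berberich, Fink, Pranji\'c, Tutschku, and Holm~\cite{berberich} showed that the summed norm $L_\Theta$ of the encoding is a Lipschitz bound.
They proposed to regularize it and observed better robustness and generalization on two-dimensional data.
The method has since been applied to images and time series~\cite{wendlinger,interplay}, and further robustness guarantees~\cite{dowling} and generalization bounds~\cite{rodriguez,ryu} are available.
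Such guarantees do not say whether the models favored by the regularization are more robust than those it discards.
Known limits on the robustness of quantum classifiers, such as~\cite{liuwittek}, use concentration of measure and do not involve $L_\Theta$.

In classical ML, norm-based certificates are known to be conservative~\cite{huster,anil}.
Robust interpolation requires many neurons or parameters~\cite{bln,bubecksellke,egosi}, and gradient methods lead two-layer networks to non-robust solutions on nearly orthogonal data~\cite{vardi}.
Closest to our work is an argument of Bubeck, Li, and Nagaraj~\cite{bln}, which bounds the robustness of a network whose first-layer weights span a low-dimensional subspace.
The weights of the models studied here may span the whole space, and their number is unrestricted.

\subsection*{Contribution}

We show that robustness requires $L_\Theta$ to be large, and we determine how large.
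First, we construct an attack from the encoding weights alone.
It bounds the true robust radius of every quantum model by an \emph{increasing} function of $L_\Theta$, using only second moments of the data.
Second, we match this bound at every depth with a Grover search that reads different features in each step.
The optimal models need polynomially many re-uploading layers and only logarithmically many qubits.
As a consequence, any positive amount of regularization can reduce the radius of the optimal models from a constant to $O(n^{-1/2})$.
Third, we compute the cost of robustness on random data for every polynomial sample size and fixed encodings.
This proves a benefit of trainable encodings for small samples and shows that it disappears for large ones.
Table~\ref{tab} lists the results in one setting.

\begin{table}[h]
\caption{Smallest Lipschitz bound for $n\approx d/5$ random points in $\{\pm d^{-1/2}\}^d$ with balanced labels. ``Robust'' means margin $1/2$ at a sufficiently small constant radius.}
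\label{tab}
\begin{ruledtabular}
\begin{tabular}{lc}
Requirement and model class & $L_\Theta$\\ \hline
Fit only, trainable encoding & $\Theta(d^{1/2})$\\
Robust, trainable encoding with re-uploading & $\Theta(d^{5/6})$\\
Robust, fixed encoding with re-uploading & $\Theta(d^{7/8})$\\
Robust, trainable encoding with one layer & $\Theta(d)$
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection*{Outline}

Section~\ref{sec:models} defines the models and our measure of robustness.
Section~\ref{sec:law} bounds robustness in terms of $L_\Theta$, and Section~\ref{sec:reupload} shows that this bound is sharp.
Section~\ref{sec:reg} draws consequences for training.
Section~\ref{sec:random} compares fixed and trainable encodings, and Section~\ref{sec:conclusion} closes with open questions.
The longer proofs are in the appendix.

\section{Quantum models and their robust margins}\label{sec:models}

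We use the model class of~\cite{berberich},
\begin{align}\label{eq:model}
f_\Theta(x)=\braket{0|U_\Theta(x)^\dagger\calM U_\Theta(x)|0},\qquad
U_\Theta=U_N\cdots U_1,\qquad
U_j(x)=e^{-i(w_j^\top x+\theta_j)H_j},
\end{align}
with $w_j\in\mathbb{R}^d$, $\theta_j\in\mathbb{R}$, and nonzero Hermitian generators $H_j$ on any number of qubits.
Norms are Euclidean or spectral, and we normalize $\|\calM\|=1$.
The Lipschitz bound of~\cite{berberich} is then
\begin{align}
L_\Theta=2\sum_{j=1}^N\|w_j\|\|H_j\|,
\end{align}
and we write $\Lip(f_\Theta)\leq L_\Theta$ for the true Lipschitz constant.

Gates with $w_j\neq0$ are \emph{encoding gates}.
The other gates are arbitrary unitaries, so data-independent noise and intermediate measurements are included by purification.
A \emph{layer} is a run of consecutive encoding gates with commuting generators, and $K$ is the smallest number of layers that contain all encoding gates.
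An encoding is \emph{fixed} if the vectors $\|H_j\|w_j$ are chosen before the training data are seen, and \emph{trainable} otherwise.

Let $(x,y)\in\mathbb{R}^d\times\{\pm1\}$ be drawn from a test distribution or uniformly from a training set.
We assume
\begin{align}\label{eq:data}
\E y=0,\qquad \E xx^\top\preceq\sigma^2\id .
\end{align}
A shift of $x$ can be absorbed into the $\theta_j$, so a bound on the covariance suffices.
For isotropic data of unit norm, $\sigma=d^{-1/2}$.
The \emph{robust margin} at radius $r$ is
\begin{align}
\mu(r)=\E\min_{\|\delta\|\leq r}y\,f_\Theta(x+\delta).
\end{align}
If the label is predicted by the measurement $(\id\pm\calM)/2$, then $(1+\mu(r))/2$ is the accuracy under the worst attack of size $r$.
Any decision rule that uses $S$ shots is itself a model with $K$ layers and Lipschitz bound $SL_\Theta$.

\section{A law of robustness for quantum models}\label{sec:law}

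Our attack removes the principal components of the encoding.
Define
\begin{align}
\Sigma=\sum_{j:\,w_j\neq0}\frac{\|H_j\|}{\|w_j\|}\,w_jw_j^\top,\qquad
\Keff=\min\{K,\lceil\sigma L_\Theta\rceil\},
\end{align}
and let $P_m$ project onto $m$ leading eigenvectors of $\Sigma$, with $P_m=\id$ for $m\geq d$.

\begin{theorem}\label{thm:law}
Under~\eqref{eq:data}, every model~\eqref{eq:model} and every integer $m\geq0$ satisfy
\begin{align}\label{eq:attack}
\E\|P_mx\|^2\leq\sigma^2m,\qquad
\E\big|f_\Theta(x-P_mx)-f_\Theta(0)\big|\leq2\sigma L_\Theta\sqrt{\frac{\Keff}{m+1}} .
\end{align}
Consequently, whenever $\mu(r)>0$,
\begin{align}\label{eq:law}
\max\Big\{r\,\mu(r)^{3/2},\ \frac{\mu(0)^2}{\Lip(f_\Theta)}\Big\}\leq8\sigma^2L_\Theta\sqrt{\Keff}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:law}.
A constant margin forces $\sigma L_\Theta=\Omega(1)$, by~\eqref{eq:attack} with $m=0$.
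For constant margins, \eqref{eq:law} therefore reads
\begin{align}
r=O\big(\sigma(\sigma L_\Theta)^{3/2}\big),\qquad
\Lip(f_\Theta)^2\,L_\Theta^3=\Omega(\sigma^{-5}).
\end{align}
Thus, among models that classify the data, a small Lipschitz \emph{bound} forces a large Lipschitz \emph{constant}.
For $\sigma=d^{-1/2}$, a model with $L_\Theta=O(\sqrt d)$ has radius $O(d^{-1/2})$, however far apart the classes are.

The exponent has the following origin.
The weights that survive the attack are spread over many directions.
Within one layer, or within a part of the circuit of encoding norm $1/\sigma$, their contributions largely cancel.
Contributions of different parts can still add coherently, which gives the factor $\sqrt{\Keff}$.

\section{Benefits of data re-uploading}\label{sec:reupload}

We call a training set $(x_k,y_k)_{k=1}^n$ with $4\leq n\leq d$ \emph{well-conditioned} if its labels are balanced and the $n$ singular values of $\mathbf X=(x_1,\dots,x_n)$ lie in $[1/2,2]$.
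Then~\eqref{eq:data} holds with $\sigma=2/\sqrt n$.
Examples are orthonormal points and, with high probability, $n\approx d/5$ random points in $\{\pm d^{-1/2}\}^d$~\cite{baiyin}.

\begin{theorem}\label{thm:sharp}
Consider a well-conditioned training set, $0\leq r\leq1/51$, and $K\geq1$.
The infimum of $L_\Theta$ over all models with at most $K$ layers and $\mu(r)\geq1/2$ equals, up to universal constant factors,
\begin{align}\label{eq:frontier}
\sqrt n\,\Big(1+(r\sqrt n)^{2/3}+\frac{r\sqrt n}{\sqrt K}\Big).
\end{align}
This order is attained with $O(\log n)$ qubits, at most $2n$ encoding gates, $f_\Theta(x_k)=y_k$ for all $k$, and $r\Lip(f_\Theta)\leq1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.
The optimal model sorts the training points into groups and finds the group of its input by amplitude amplification~\cite{grover,bhmt}.
It reads a new batch of features in each step and uses that batch twice, to conjugate a reflection.
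Perturbing one batch then has only a small effect on the whole step.

By~\eqref{eq:frontier}, re-uploading saves at most a constant factor for $r=0$.
For larger radii, it saves a factor $\sqrt K$ until $K$ reaches $(r\sqrt n)^{2/3}$, and further layers do not help.

\section{Consequences for regularized training}\label{sec:reg}

The training cost proposed in~\cite{berberich} is
\begin{align}\label{eq:cost}
\frac1n\sum_{k=1}^n\ell(f_\Theta(x_k),y_k)+\lambda\sum_j\|w_j\|^2\|H_j\|^2 .
\end{align}

\begin{corollary}\label{cor:reg}
Consider a well-conditioned training set and a loss $\ell\geq0$ with $\ell(y,y)=0$.
For every $\lambda>0$ and $N\geq1$, each minimizer of~\eqref{eq:cost} among the models with at most $N$ encoding gates satisfies
\begin{align}
\mu(r)\leq C(r\sqrt n)^{-2/3}\quad\text{for all }r>0,
\end{align}
with a universal constant $C$.
For $N\geq2n$, the same class contains a model with zero loss and $\Lip(f_\Theta)\leq26$.
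\end{corollary}

\begin{proof}
Choose $w$ with $w^\top x_k=\pi y_k/2$ for all $k$ and $\|w\|\leq\pi\sqrt n$.
Applying $e^{-iw^\top xY/(2N)}$ to one qubit $N$ times and measuring $X$ gives $\sin(w^\top x)$.
This model has cost $\lambda\|w\|^2/(4N)$.
By the Cauchy--Schwarz inequality, any model in the class has cost at least $\lambda L_\Theta^2/(4N)$.
Hence a minimizer has $L_\Theta\leq\pi\sqrt n$, and~\eqref{eq:law} applies with $\Keff\leq7$.
The last claim is Theorem~\ref{thm:sharp} with $r=1/51$.
\end{proof}

The adversarial accuracy of the minimizers at any constant radius thus tends to at most $1/2$.
This is not caused by underfitting, since their loss tends to zero with $\lambda$.
The corollary optimizes over the generators as well.
Its proof covers any fixed architecture that can realize the comparison model, and it also covers the penalty $\lambda L_\Theta$.
There is no conflict with the experiments of~\cite{berberich}, where $d=2$ and $\sigma$ is of order one.

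One may hope for a better certificate from a sharper Lipschitz bound.
Telescoping over the gates gives the bound
\begin{align}
L_\Theta^{\ast}=2\max_{\|v\|=1}\sum_j|w_j^\top v|\,\|H_j\|
=2\max_{s_j=\pm1}\Big\|\sum_js_j\|H_j\|w_j\Big\|\leq L_\Theta .
\end{align}
No smaller bound can be computed from the vectors $\|H_j\|w_j$, because the single-qubit generators $s_j\|H_j\|Y$ attain it.

\begin{proposition}\label{prop:cert}
If~\eqref{eq:data} holds and $\E\|x\|^2\leq R^2$, then $\mu(0)\leq4\sigma L_\Theta^\ast\sqrt{\lceil RL_\Theta^\ast\rceil}$.
For a well-conditioned training set, the infimum of $L_\Theta^\ast$ over all models with $\mu(0)\geq1/2$ is of order $n^{1/3}$.
\end{proposition}

The proof is in Appendices~\ref{app:law} and~\ref{app:sharp}.
The best radius that such bounds can certify is therefore of order $n^{-1/3}$, although the true radius can be constant.

Theorem~\ref{thm:law} also restricts generalization bounds based on $L_\Theta$.
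For $\sigma=O(d^{-1/2})$, a constant radius requires $L_\Theta=\Omega(d^{5/6})$.
The gate $e^{-i\pi(\sqrt d\,x_l+1)Y/4}$ copies the $l$th sign of $x\in\{\pm d^{-1/2}\}^d$ into a qubit and adds $\pi\sqrt d/2$ to $L_\Theta$.
Models with $L_\Theta$ of order $d^{5/6}$ can thus read $\Omega(d^{1/3})$ signs and fit arbitrary labels on $\exp(\Omega(d^{1/3}))$ random points.
By the randomization argument of~\cite{gilfuster}, a distribution-free bound that uses only an upper bound on $L_\Theta$ is vacuous for robust models below this sample size.

The obstruction can be avoided by redrawing the weights for every shot, in the spirit of random Fourier features~\cite{rahimi}.
For a well-conditioned training set, let the $\zeta_k$ be independent uniform signs if $y_k=-1$ and zero otherwise.
Set $w=\pi(\mathbf X^+)^\top\zeta$, where $\mathbf X^+$ is the pseudoinverse.
Each single-qubit model $\cos(w^\top x)$ fits the data with $L_\Theta\leq\pi\sqrt{2n}$ and is therefore non-robust.
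Their average has Lipschitz constant at most $\max_{\|v\|=1}\E|w^\top v|\leq2\pi$.

\section{Fixed and trainable encodings on random data}\label{sec:random}

The model of Theorem~\ref{thm:sharp} adapts its weights to the data, and it requires $n\leq d$.
We now drop both features.
For $\nu\geq1$, define
\begin{align}\label{eq:gamma}
\gamma(\nu)=\max_{j\geq1}\frac{j-\nu}{2^{j+1}-j-2},
\end{align}
where $j$ ranges over the integers.

\begin{theorem}\label{thm:informal}
(informal version)
Consider about $d^\nu$ random points in $\{\pm d^{-1/2}\}^d$ with balanced labels, and a small constant radius $r$.
The smallest Lipschitz bound with which a fixed encoding achieves $\mu(r)\geq1/2$ is of order
\begin{align}
d^{\,1-\gamma(\nu)/2}.
\end{align}
For $\nu\geq7$, the same holds for trainable encodings.
\end{theorem}

Appendix~\ref{app:random} contains the precise statement and its proof.
For $\nu=1,2,3$, the exponents are $7/8$, $21/22$, and $51/52$.
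A single layer needs $L_\Theta=\Omega(d)$ by Theorem~\ref{thm:law}, so re-uploading saves a polynomial factor at every polynomial sample size.

At $\nu=1$, trainable encodings achieve $5/6<7/8$.
This proves a benefit of trainable encodings for robustness, as anticipated in~\cite{berberich}, even against fixed encodings whose scale and directions are chosen optimally.
The piecewise linear function $\gamma$ has its breakpoints at the values $1/7,1/15,1/31,\dots$.
The same numbers occur in the quantum query complexity of multi-collisions~\cite{hosoyamada,liuzhandry}, although our proofs do not use those results.

\section{Conclusion}\label{sec:conclusion}

The Lipschitz bound of a quantum model limits its robust radius from both sides.
It certifies a radius of order $1/L_\Theta$ and permits a radius of order at most $\sigma(\sigma L_\Theta)^{3/2}$.
On isotropic data, the two meet at $\sigma$ when $L_\Theta$ has the smallest order compatible with classification.
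Larger radii require a larger Lipschitz bound, and the most economical models obtain them through data re-uploading.

Several questions remain.
For trainable encodings and $1<\nu<7$, we only know that the exponent lies between $5/6$ and $1-\gamma(\nu)/2$.
Our limits concern Euclidean perturbations and margins that finitely many shots can resolve; they do not restrict the sign of an arbitrarily small expectation value.
Finally, the example in Section~\ref{sec:reg} suggests training a distribution over encodings and regularizing the spectral norm of its second moment.

\appendix

\section{Limits on robustness}\label{app:law}

We write the circuit as a continuous evolution and bound how far it moves a fixed state.
This refines the hybrid argument~\cite{bbbv} by an integration by parts, as used for time-dependent Hamiltonians in~\cite{burgarth}.

\subsection{Continuous-time form}

With $Q_j=U_j(0)\cdots U_1(0)$, the operator $U_\Theta(0)^\dagger U_\Theta(x)$ is the ordered product of the gates $\exp(-iw_j^\top x\,Q_j^\dagger H_jQ_j)$.
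Assign to the encoding gates consecutive time intervals of arbitrary lengths $t_j>0$, with sum $T$.
On the interval of gate $j$, put
\begin{align}
v_t=\|H_j\|w_j/t_j,\qquad \tilde H_t=Q_j^\dagger H_jQ_j/\|H_j\| .
\end{align}
Within a layer, the $\tilde H_t$ commute.
For an interval $I\subseteq[0,T]$, let $V_I(x)$ be the evolution generated by $(v_t^\top x)\tilde H_t$ on $I$, and let
\begin{align}
S_I(x)=\int_I(v_t^\top x)\tilde H_t\,dt,\qquad \Sigma_I=\int_Iv_tv_t^\top dt .
\end{align}
Since $V_{[0,T]}(x)=U_\Theta(0)^\dagger U_\Theta(x)$, we have
\begin{align}\label{eq:ftostate}
|f_\Theta(x)-f_\Theta(0)|\leq2\|(V_{[0,T]}(x)-\id)\ket0\| .
\end{align}

\begin{lemma}\label{lem:basic}
Let $v_t$ and the Hermitian operators $\tilde H_t$ be piecewise constant, with $\|\tilde H_t\|\leq1$.
Then $S_I(x)=\sum_lx_lA_l$ with Hermitian $A_l$ that satisfy
\begin{align}\label{eq:rowbound}
\sum_lA_l^2\preceq|I|\,\|\Sigma_I\|\,\id .
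\end{align}
Suppose further that $\|\Sigma_{[0,T]}\|\leq\epsilon^2$ and $\E xx^\top\preceq\sigma^2\id$.
For a unit vector $\xi$, put $\Delta=\E\|(V_{[0,T]}(x)-\id)\xi\|$.
\begin{enumerate}
\item If $[0,T]$ splits into $K$ intervals on each of which the $\tilde H_t$ commute, then $\Delta\leq\sigma\epsilon\sqrt{KT}$.
\item For every integer $p\geq1$, we have $\Delta\leq\sigma\epsilon\sqrt{T/p}\,\big(p+\int_0^T\sqrt{\E(v_t^\top x)^2}\,dt\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $h\mapsto\int_Iv_th(t)\,dt$ on $L^2(I)$ has squared norm $\|\Sigma_I\|$.
Applying it to each coordinate of $t\mapsto\tilde H_t\xi$ gives $\sum_l\|A_l\xi\|^2\leq\|\Sigma_I\|\,|I|$, which is~\eqref{eq:rowbound}.
Since $\Sigma_I\preceq\Sigma_{[0,T]}$, it follows that
\begin{align}\label{eq:Sbound}
\E\|S_I(x)\xi\|^2\leq\sigma^2\epsilon^2|I| .
\end{align}
For unitaries $V',V''$, we have $\|(V''V'-\id)\xi\|\leq\|(V'-\id)\xi\|+\|(V''-\id)\xi\|$.
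Thus $\Delta\leq\sum_I\E\|(V_I-\id)\xi\|$ for any partition of $[0,T]$ into intervals.

On an interval with commuting generators, $V_I=e^{-iS_I}$ and hence $\|(V_I-\id)\xi\|\leq\|S_I\xi\|$.
Part 1 follows from~\eqref{eq:Sbound} and $\sum_I\sqrt{|I|}\leq\sqrt{KT}$.

For a general interval $I=[a,b]$, we use $\partial_tV_{[t,b]}=iV_{[t,b]}(v_t^\top x)\tilde H_t$ and integrate by parts:
\begin{align}
V_I-\id=-i\int_a^bV_{[t,b]}\,\partial_tS_{[a,t]}\,dt
=-iS_I-\int_a^bV_{[t,b]}(v_t^\top x)\tilde H_tS_{[a,t]}\,dt .
\end{align}
The Cauchy--Schwarz inequality and~\eqref{eq:Sbound} give
\begin{align}
\E\|(V_I-\id)\xi\|\leq\sigma\epsilon\sqrt{|I|}\Big(1+\int_I\sqrt{\E(v_t^\top x)^2}\,dt\Big).
\end{align}
Summing over $p$ intervals of equal length proves part 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:lawproof}

We may assume $L_\Theta>0$.
The first bound in~\eqref{eq:attack} follows from~\eqref{eq:data}.
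Choose $t_j=\|w_j\|\|H_j\|$, so that $T=L_\Theta/2$, $\|v_t\|=1$, and $\Sigma_{[0,T]}=\Sigma$ has trace $T$.
Evaluating the model at $x-P_mx$ amounts to replacing $v_t$ by $(\id-P_m)v_t$.
The $(m+1)$st eigenvalue of $\Sigma$ is at most $T/(m+1)$, so the new vectors satisfy
\begin{align}\label{eq:afterattack}
\|v_t\|\leq1,\qquad\|\Sigma_{[0,T]}\|\leq T/(m+1).
\end{align}
Part 1 of Lemma~\ref{lem:basic} gives $\Delta\leq\sigma T\sqrt{K/(m+1)}$.
Part 2 with $p=\lceil\sigma L_\Theta\rceil\geq\sigma T$ gives $\Delta\leq2\sigma T\sqrt{p/(m+1)}$.
Together with~\eqref{eq:ftostate}, this proves~\eqref{eq:attack}.

Now let $s>0$, $m=\lfloor s^2\rfloor$, and $x'=x-P_mx$.
Since $\E y=0$, \eqref{eq:attack} yields $\E yf_\Theta(x')\leq2\sigma L_\Theta\sqrt{\Keff}/s$.
For $r>0$, Markov's inequality shows that $\|x-x'\|>r$ has probability at most $\sigma^2s^2/r^2$.
As $|f_\Theta|\leq1$ and $\E\|x-x'\|\leq\sigma s$, we obtain
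\begin{align}
\mu(r)\leq\frac{2\sigma L_\Theta\sqrt{\Keff}}{s}+\frac{2\sigma^2s^2}{r^2},\qquad
\mu(0)\leq\frac{2\sigma L_\Theta\sqrt{\Keff}}{s}+\sigma s\Lip(f_\Theta).
\end{align}
Setting $s=r\sqrt{\mu(r)}/(2\sigma)$ in the first inequality and minimizing over $s$ in the second proves~\eqref{eq:law}. \hfill$\square$

\subsection{Lower bound in Proposition~\ref{prop:cert}}

We use the dual form of Nesterov's $\pi/2$ theorem~\cite{nesterov}:
for every real matrix $\Gamma\succeq0$, there is a diagonal matrix $\operatorname{diag}(t_j)\succeq\Gamma$ with $\sum_jt_j\leq\frac\pi2\max_{s_j=\pm1}s^\top\Gamma s$.
Let $\Gamma$ be the Gram matrix of the nonzero vectors $\|H_j\|w_j$, and use the resulting $t_j$ as durations.
Then $T\leq(L_\Theta^\ast)^2$ and $\Sigma_{[0,T]}=\sum_j\|H_j\|^2w_jw_j^\top/t_j\preceq\id$.
Hence
\begin{align}
\int_0^T\sqrt{\E(v_t^\top x)^2}\,dt\leq\sqrt{T\,\E\|x\|^2}\leq RL_\Theta^\ast .
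\end{align}
Part 2 of Lemma~\ref{lem:basic} with $\epsilon=1$ and $p=\lceil RL_\Theta^\ast\rceil$ gives $\mu(0)\leq2\Delta\leq4\sigma L_\Theta^\ast\sqrt p$.
For a well-conditioned training set, $R=2$ and $\sigma=2/\sqrt n$, so $\mu(0)\geq1/2$ implies $L_\Theta^\ast=\Omega(n^{1/3})$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We first construct a family of models and then choose its parameters.

\begin{lemma}\label{lem:grover}
Consider a well-conditioned training set and powers of two $q\geq1$ and $m$ with $4q^3\leq m\leq n$.
There is a model on $O(\log n)$ qubits, with at most $2q$ layers and $2m$ encoding gates, such that $f_\Theta(x_k)=y_k$ for all $k$ and
\begin{align}
L_\Theta\leq18\sqrt{nm/q},\qquad L_\Theta^\ast\leq18\sqrt{n/q},\qquad \Lip(f_\Theta)\leq18\sqrt{n/m}.
\end{align}
For $q=1$, one layer suffices.
\end{lemma}

\begin{proof}
\textbf{Features:}
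Put $G=4q^2$, $J=m/G\geq q$, and $D=m/q$.
Let $h_1,\dots,h_J\in\{\pm1\}^J$ be the rows of a Hadamard matrix.
Give half of the $G$ groups the label $+1$ and the other half the label $-1$.
Assign each point $k$ to a pair $(g_k,s_k)\in\{1,\dots,G\}\times\{1,\dots,J\}$ such that group $g_k$ has label $y_k$ and each pair receives at most $\lceil n/m\rceil\leq2n/m$ points.
The vectors $e_g\otimes h_s$ are orthogonal and have squared norm $J$.
The matrix with columns $e_{g_k}\otimes h_{s_k}$ therefore has norm at most $\sqrt{2n/G}$.
Multiplying it by $\mathbf X^+$ gives a linear map $F$ with
\begin{align}
Fx_k=e_{g_k}\otimes h_{s_k},\qquad \|F\|\leq\sqrt{2n}/q .
\end{align}
Split the second tensor index into $q$ batches of equal size, and let $F_ix\in\mathbb{R}^D$ be the part of $Fx$ in batch $i$.
Then $F_ix_k$ has entries $\pm1$ on the $D/G$ coordinates of group $g_k$ and is zero elsewhere.
Moreover,
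\begin{align}\label{eq:batches}
\sum_{i=1}^q\|F_i\delta\|\leq\sqrt q\,\|F\delta\|\leq\sqrt{2n/q}\,\|\delta\| .
\end{align}

\textbf{Circuit:}
On $\mathbb{C}^D\oplus\mathbb{C}\ket{\perp}$, let $\Pi_g$ project onto the coordinates of group $g$, and define
\begin{align}
O_i(x)=\exp\Big(\mathrm{i}\pi\sum_{b=1}^D(F_ix)_b\ket b\!\bra b\Big).
\end{align}
On the training points, $O_i(x_k)=\id-2\Pi_{g_k}$ for every batch $i$.
Let $\vartheta=\pi/(8q+2)$.
Since $\sin\vartheta\leq1/\sqrt G$, there is a unit vector $u$ whose amplitudes on $\mathbb{C}^D$ are all equal, and at most $D^{-1/2}$, such that $\|\Pi_gu\|=\sin\vartheta$ for all $g$.
With $R_u=2\ket u\!\bra u-\id$, the circuit prepares
\begin{align}\label{eq:grovercircuit}
\psi(x)=\prod_{i=1}^q\big(R_u\,O_i(x)R_uO_i(x)^\dagger\big)\,u .
\end{align}
At $x_k$, these are $2q$ Grover iterations.
The amplitude in the range of $\Pi_{g_k}$ is then $\sin((4q+1)\vartheta)=1$~\cite{bhmt}.
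Measuring the label of the group gives $f_\Theta(x_k)=y_k$.

\textbf{Lipschitz bounds:}
Let $\chi_1,\dots,\chi_D\in\{\pm1\}^D$ be the diagonals of the Pauli-$Z$ strings on $\mathbb{C}^D$, which are mutually orthogonal.
Since $\operatorname{diag}(z)=\sum_c(\chi_c^\top z/D)\operatorname{diag}(\chi_c)$, each $O_i^{\pm1}$ is one layer of $D$ gates with generators of norm one and weights $\mp\pi F_i^\top\chi_c/D$.
The norms of these weights sum to at most $\pi\sqrt D\|F\|$.
Thus $L_\Theta\leq4\pi q\sqrt D\|F\|\leq4\pi\sqrt{2nm/q}$.
Also, $\sum_c|\chi_c^\top z|/D\leq\|z\|$, so~\eqref{eq:batches} gives $L_\Theta^\ast\leq4\pi\sqrt{2n/q}$.

\textbf{Lipschitz constant:}
The operator $O_iR_uO_i^\dagger$ is the reflection about $O_iu$.
Reflections about unit vectors $u',u''$ differ by at most $2\|u'-u''\|$, and
\begin{align}
\|O_i(x+\delta)u-O_i(x)u\|\leq\pi\|F_i\delta\|/\sqrt D .
\end{align}
Telescoping in~\eqref{eq:grovercircuit} and using~\eqref{eq:batches} gives $\|\psi(x+\delta)-\psi(x)\|\leq2\pi\sqrt{2n/m}\,\|\delta\|$.
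Hence $\Lip(f_\Theta)\leq4\pi\sqrt{2n/m}$, and $4\pi\sqrt2<18$.

\textbf{One layer:}
For $q=1$, we have $G=4$.
Let $u$ instead be uniform on $\mathbb{C}^D$, and prepare $O_1(x)u$.
The four vectors $(\id-2\Pi_g)u$ are orthonormal, so the group can again be measured exactly.
The three estimates above remain valid.
\end{proof}

For the upper bound in Theorem~\ref{thm:sharp}, let $m$ be the smallest power of two that is at least $\max\{4,36^2r^2n\}$.
Then $m\leq n$ because $r\leq1/51$, and $r\Lip(f_\Theta)\leq1/2$ implies $\mu(r)\geq1/2$.
Let $q$ be the largest power of two that exceeds neither $\max\{1,K/2\}$ nor $(m/4)^{1/3}$.
The model has at most $K$ layers and $L_\Theta=O(\sqrt n(m^{1/3}+\sqrt{m/K}))$, which is of the order~\eqref{eq:frontier}.
Choosing $m$ and $q$ as large as the lemma allows gives $L_\Theta^\ast=O(n^{1/3})$ and completes the proof of Proposition~\ref{prop:cert}.

For the lower bound, let $\sigma=2/\sqrt n$ and $\mu(r)\geq1/2$.
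Then~\eqref{eq:attack} with $m=0$ gives $\sigma L_\Theta\geq1/4$, so $\Keff\leq\min\{K,4\sigma L_\Theta\}$.
By~\eqref{eq:law}, $r/\sigma$ is both $O(\sigma L_\Theta\sqrt K)$ and $O((\sigma L_\Theta)^{3/2})$.
These three inequalities give the three terms of~\eqref{eq:frontier}. \hfill$\square$

\section{Full version and proof of Theorem~\ref{thm:informal}}\label{app:random}

\begin{theorem}\label{thm:random}
For every $\nu\geq1$ there is $r_0>0$ such that, for all $r\in(0,r_0]$ and $\alpha\in(0,1)$, the following holds with some $c,C>0$ and all sufficiently large $d$.
Let $n$ be even with $d^\nu/10\leq n\leq d^\nu$, let $x_1,\dots,x_n$ be independent and uniform in $\{\pm d^{-1/2}\}^d$, and let $\gamma=\gamma(\nu)$.
\begin{enumerate}
\item There is a fixed encoding with $L_\Theta\leq Cd^{1-\gamma/2}$, each gate of which reads one coordinate, with the following property.
With probability at least $1-\alpha$, for every labeling, the other gates and $\calM$ can be chosen such that $y_kf_\Theta(x_k+\delta)\geq1/2$ for all $k$ and $\|\delta\|\leq r$.
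\item Fix any encoding with $L_\Theta\leq cd^{1-\gamma/2}$.
With probability at least $1-\alpha$, all models with this encoding have $\mu(r)<1/2$ for all balanced labelings.
\item Let $\nu\geq7$.
With probability at least $1-\alpha$, all models with $L_\Theta\leq cd^{1-\gamma/2}$ have $\mu(r)<1/2$ for all balanced labelings.
\end{enumerate}
\end{theorem}

In the proof, we rescale the data to $\{\pm1\}^d$.
The radius becomes $r\sqrt d$, and the original $L_\Theta$ equals $2\sqrt d$ times the rescaled \emph{encoding norm} $\sum_j\|w_j\|\|H_j\|$.
The letter $C$ denotes constants that depend only on $\nu$.

Let $E_j=\sum_{i=1}^j(2^i-1)=2^{j+1}-j-2$, and let $\kappa$ attain the maximum in~\eqref{eq:gamma}.
Then $\gamma>0$, and $j-\gamma E_j\leq\nu$ for all $j\geq0$, with equality at $j=\kappa$.
Comparing with $j=\kappa\pm1$ and using $E_\kappa<2(2^\kappa-1)$ gives
\begin{align}\label{eq:kappa}
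\kappa-\gamma E_\kappa=\nu,\qquad\gamma(2^\kappa-1)\leq1\leq\gamma(2^{\kappa+1}-1),\qquad\kappa<\nu+2 .
\end{align}

\subsection{Upper bound}

The model identifies the index $k$ by a nested sequence of small rotations.

\textbf{Tree of coordinates:}
Let $m$ and $g$ be the largest powers of two not exceeding $d/\kappa$ and $c_0d^\gamma$, respectively, where $c_0\leq1/(2\kappa)$ is chosen below.
Put
\begin{align}
N_j=g^{2^j-1},\qquad M_j=N_j/N_{j-1}=g^{2^{j-1}},\qquad m_j=m/N_j .
\end{align}
By~\eqref{eq:kappa}, $m_1,\dots,m_\kappa$ are integers, and $D=\prod_{j=1}^\kappa m_j\geq n/(c_0(2\kappa)^\kappa)$.
Take a tree of depth $\kappa$ in which each node at depth $j-1$ has $M_j$ children.
Give each of the $N_j$ nodes $v$ at depth $j\geq1$ a set $B_v$ of $m_j$ coordinates.
All these sets can be disjoint, since $\kappa m\leq d$.

The Hilbert space is $\bigoplus_{j=0}^\kappa(\mathbb{C}^d)^{\otimes j}\oplus\mathbb{C}^n$, where the last summand has the basis $\ket k$.
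For $v$ at depth $j\geq1$, let $C_v(x)$ map
\begin{align}
\xi\mapsto\xi\otimes m_j^{-1/2}\sum_{l\in B_v}x_le_l\qquad\text{for }\xi\in(\mathbb{C}^d)^{\otimes(j-1)},
\end{align}
and let it vanish on the other summands.
Set $\phi_{\mathrm{root}}=1\in(\mathbb{C}^d)^{\otimes0}$, and $\phi_v(x)=C_v(x)\phi_u(x)$ if $u$ is the parent of $v$.
For sign vectors $x$, $C_v$ is a partial isometry and $\phi_v$ is a unit vector.

\textbf{Circuit:}
For a leaf $v$, let $\Gamma_v$ be the Gram matrix of $\phi_v(x_1),\dots,\phi_v(x_n)$.
As in the square-root measurement~\cite{hausladen}, there is a unitary $A_v$ on $(\mathbb{C}^d)^{\otimes\kappa}\oplus\mathbb{C}^n$ with $A_v\phi_v(x_k)=\Gamma_v^{1/2}\ket k$ for all $k$, because both families have the same Gram matrix.
We extend it by the identity.
It does not depend on the input $x$.
For a node $u$ at depth $j-1<\kappa$, define
\begin{align}\label{eq:recursive}
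A_u(x)=\prod_{v\text{ child of }u}A_v(x)W_v(x)A_v(x)^\dagger,\qquad
W_v=e^{\vartheta_j(C_v-C_v^\dagger)},\qquad \vartheta_j=\frac{\pi}{2M_j}.
\end{align}
By induction, the unitary of a node at depth $j$ is the identity on the summands of degree less than $j$.
The model prepares $A_{\mathrm{root}}(x)\phi_{\mathrm{root}}$ and measures $\calM=\sum_ky_k\ket k\!\bra k$.

\textbf{Correctness:}
Fix $x=x_k$ and put $\eta_v=\|A_v\phi_v-\ket k\|$.
For a leaf, $|\sqrt t-1|\leq|t-1|$ gives $\eta_v^2\leq\sum_{k'\neq k}(\Gamma_v)_{kk'}^2$.
Given $x_k$, the variables $D(\Gamma_v)_{kk'}^2$ are independent with mean one.
Their sixth moments are at most $C$ by Khintchine's inequality.
Their sum therefore exceeds $2n$ with probability at most $Cn^{-3}$.
There are at most $d\leq10n$ leaves.
With probability at least $1-C/n$, we thus have $\eta_v^2\leq2n/D\leq2c_0(2\kappa)^\kappa$ for all leaves and all $k$.

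Let $u$ be a node at depth $j-1$ with child $v$.
The corresponding factor in~\eqref{eq:recursive} is $e^{\vartheta_jY_v}$, where $Y_v=A_v(C_v-C_v^\dagger)A_v^\dagger$ has norm one.
Since $A_v\phi_u=\phi_u$, we have $Y_v\phi_u=A_v\phi_v$ and $Y_vA_v\phi_v=-\phi_u$.
Compare $Y_v$ with $\bar Y=\ket k\!\bra{\phi_u}-\ket{\phi_u}\!\bra k$.
On each of the orthonormal vectors $\phi_u$ and $\ket k$, they differ by at most $\eta_v$.
The plane spanned by these vectors is invariant under $\bar Y$.
By Duhamel's formula, $e^{\vartheta_jY_v}$ and $e^{\vartheta_j\bar Y}$ differ on this plane by at most $\sqrt2\vartheta_j\eta_v$.
Since $e^{\pi\bar Y/2}\phi_u=\ket k$, telescoping over the children gives $\eta_u\leq3\max_v\eta_v$.
Thus $\eta_{\mathrm{root}}\leq1/12$ if $c_0$ is small enough in terms of $\kappa$.

\textbf{Robustness:}
Let $\Delta_v=\|A_v(x_k+\delta)-A_v(x_k)\|$.
Write each factor in~\eqref{eq:recursive} as $\id+A_v(W_v-\id)A_v^\dagger$ and use $\|W_v(x_k)-\id\|\leq\vartheta_j$.
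With $\delta_{B_v}$ the restriction of $\delta$ to $B_v$, this gives
\begin{align}
\Delta_u\leq\vartheta_j\sum_{v\text{ child of }u}\big(\|\delta_{B_v}\|/\sqrt{m_j}+2\Delta_v\big).
\end{align}
Let $\bar\Delta_j$ be the average of $\Delta_v$ at depth $j$.
The average of $\|\delta_{B_v}\|$ at that depth is at most $\|\delta\|/\sqrt{N_j}$.
Hence $\bar\Delta_{j-1}\leq\frac\pi2\|\delta\|/\sqrt m+\pi\bar\Delta_j$, with $\bar\Delta_\kappa=0$.
For $\|\delta\|\leq r\sqrt d$, we obtain $\Delta_{\mathrm{root}}\leq Cr\leq1/12$ if $r_0$ is small enough.

\textbf{Encoding norm:}
The exponent of $W_v$ is a sum of $m_j$ terms, each equal to $x_l$ times an anti-Hermitian operator of norm $\vartheta_j/\sqrt{m_j}$.
The Lie--Trotter formula approximates $W_v^{\pm1}$, uniformly on bounded sets, by single-coordinate gates.
Their encoding norm is $\vartheta_j\sqrt{m_j}$ for any number of Trotter steps.
We choose this number, independently of the data, so that the total error on $\|x\|\leq(1+r)\sqrt d$ is at most $1/12$.
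The final state is then within $1/4$ of $\ket k$, so $y_kf_\Theta(x_k+\delta)\geq1/2$.
A node $v$ at depth $j$ contributes $2^{j-1}$ occurrences of $W_v^{\pm1}$.
Since $N_j/M_j^2=1/g$, the total encoding norm is
\begin{align}
\sum_{j=1}^\kappa2^{j-1}N_j\vartheta_j\sqrt{m_j}=\frac\pi2(2^\kappa-1)\sqrt{m/g}\leq Cd^{(1-\gamma)/2}.
\end{align}
This proves part 1.

\subsection{Lower bounds}

We apply the attack of Theorem~\ref{thm:law} and iterate its analysis over several time scales.
Let $m=\lfloor c_1d\rfloor$, where $c_1\leq1$ and $A\geq1$ are constants chosen at the end.
The constants $C$ below do not depend on them.
Define
\begin{align}
g=Ad^\gamma,\qquad T=\sqrt{m/(Ag)},\qquad\epsilon^2=T/m,\qquad
\tau_j=\epsilon^{-2}g^{-2^j},\qquad R_j=\max\{1,\tau_j/\epsilon^2\}.
\end{align}
For $j\geq1$, we have $\tau_j/\epsilon^2=mAg^{1-2^j}\leq d^{1-\gamma(2^j-1)}$.
Together with~\eqref{eq:kappa}, this gives
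\begin{align}\label{eq:scales}
\tau_0=AT,\qquad\tau_j=\sqrt{\tau_{j+1}}/\epsilon,\qquad\tau_\kappa\leq1,\qquad\prod_{j=1}^{\kappa+1}R_j\leq d^\nu\leq10n .
\end{align}

Consider a model of encoding norm at most $T$, evaluated at $x-P_mx$.
Put it in the form of Appendix~\ref{app:lawproof}, and pad it with $v_t=0$ up to time $T$.
By~\eqref{eq:afterattack},
\begin{align}\label{eq:admissible}
\|v_t\|\leq1,\qquad\|\tilde H_t\|\leq1,\qquad\|\Sigma_{[0,T]}\|\leq\epsilon^2 .
\end{align}
Below, $\sup_{\mathrm{mod}}$ ranges over all finite-dimensional Hilbert spaces, unit vectors $\xi$, and piecewise constant $\tilde H_t$ satisfying~\eqref{eq:admissible}.
For part 2, the function $v_t$ is fixed.
For part 3, the supremum also ranges over all $v_t$ satisfying~\eqref{eq:admissible}.
Write $s(t)=\min\{t,\epsilon\sqrt t\}$.

\begin{lemma}\label{lem:products}
Let $j\leq\kappa+1$, and let $I_1,\dots,I_j\subseteq[0,T]$ be intervals with $0<|I_i|\leq\tau_i$.
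In the setting of part 2 or part 3, the polynomial $p(x)=S_{I_j}(x)\cdots S_{I_1}(x)\xi$ satisfies
\begin{align}
\E\sup_{\mathrm{mod}}\frac1n\sum_{k=1}^n\|p(x_k)\|\leq C\bar s,\qquad\text{where }\bar s=\prod_{i=1}^js(|I_i|).
\end{align}
\end{lemma}

\begin{proof}
\textbf{Uniform input:}
By~\eqref{eq:rowbound}, $S_I=\sum_lx_lA_l$ with $\sum_lA_l^2\preceq s(|I|)^2\id$.
On $L^2(\{\pm1\}^d)$, multiplication by $x_l$ equals $\partial_l+\partial_l^\dagger$, where $\partial_l$ is the derivative of multilinear polynomials.
A vector-valued polynomial $h$ of degree at most $i$ satisfies $\sum_l\|\partial_lh\|_{L^2}^2\leq i\|h\|_{L^2}^2$.
On these polynomials, $\sum_lA_l\partial_l$ therefore has norm at most $s(|I|)\sqrt i$.
Taking adjoints, $\sum_lA_l\partial_l^\dagger$ has norm at most $s(|I|)\sqrt{i+1}$.
By induction, $\E\|p(x)\|\leq C\bar s$ for uniform $x$.

\textbf{Factorization:}
Write $\Sigma_{I_i}=\lambda_iD_i^2$ with $\lambda_i=\min\{\epsilon^2,|I_i|\}$ and $D_i\succeq0$.
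Then $\|D_i\|\leq1$ and $\operatorname{tr}D_i^2\leq|I_i|/\lambda_i\leq R_i$.
The function $t\mapsto v_t^\top x$ has norm $\sqrt{\lambda_i}\|D_ix\|$ in $L^2(I_i)$, so it is the image of $\sqrt{\lambda_i}D_ix$ under a partial isometry.
The vector $p(x)$ is the integral of the product of these $j$ functions against $\tilde H_{t_j}\cdots\tilde H_{t_1}\xi$, which has norm at most one.
Hence
\begin{align}
p(x)=\mathcal C\varphi(x),\qquad\varphi(x)=D_1x\otimes\dots\otimes D_jx,\qquad
\|\mathcal C\|_{\mathrm{HS}}\leq\prod_i\sqrt{\lambda_i|I_i|}=\bar s,
\end{align}
for a linear map $\mathcal C$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.
By H\"older's inequality, the Kahane--Khintchine inequality, and~\eqref{eq:scales}, we have $\E\|\varphi(x)\|^2\leq C\prod_iR_i\leq Cn$.

\textbf{Sampling error:}
Let $\zeta_k$ be independent uniform signs.
We use two standard inequalities for a class of real functions $F$~\cite{ledoux}:
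\begin{align}
\E\sup_F\sum_kF(x_k)&\leq n\sup_F\E F(x)+2\,\E\sup_F\sum_k\zeta_kF(x_k),\\
\E\sup_F\sum_k\zeta_k|F(x_k)|&\leq\E\sup_F\sum_k\zeta_kF(x_k).
\end{align}
Regard the Hilbert space as real, and let $z$ be a standard Gaussian vector in it.
Then $\|p(x)\|=\sqrt{\pi/2}\,\E_z|\langle\mathcal C^\top z,\varphi(x)\rangle|$ and $\E_z\|\mathcal C^\top z\|\leq\bar s$.
It follows that
\begin{align}
\sum_k\zeta_k\|p(x_k)\|\leq\sqrt{\pi/2}\,\bar s\sup_{\|h\|\leq1}\sum_k\zeta_k|\langle h,\varphi(x_k)\rangle| .
\end{align}
The two inequalities thus reduce the lemma to
\begin{align}\label{eq:rademacher}
\E\sup_{D_1,\dots,D_j}\Big\|\sum_k\zeta_k\varphi(x_k)\Big\|\leq Cn .
\end{align}
For a fixed encoding, the $D_i$ are fixed, and the left-hand side is at most $(n\E\|\varphi\|^2)^{1/2}\leq Cn$.

\textbf{Trainable encodings:}
We use the following form of Talagrand's inequality~\cite{bousquet}.
If $Y_k$ are i.i.d.\ centered vectors with $\|Y_k\|\leq b$ and $n\E\langle h,Y_1\rangle^2\leq V$ for all unit vectors $h$, then, with probability at least $1-e^{-t}$,
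\begin{align}
\Big\|\sum_kY_k\Big\|\leq C\Big(\E\Big\|\sum_kY_k\Big\|+\sqrt{Vt}+bt\Big).
\end{align}
For $Y_k=\zeta_k\varphi(x_k)$ with fixed $D_i$, we can take $b=d^{j/2}$ and
\begin{align}
V=n\|\E x^{\otimes j}(x^{\otimes j})^\top\|_{\mathrm{HS}}=n\big(\E(x_1^\top x_2)^{2j}\big)^{1/2}\leq Cnd^{j/2}.
\end{align}
The tuples $(D_i)$ have a net of precision $d^{-j/2}$ in spectral norm with at most $\exp(Cd^2\log d)$ elements.
Passing to the net changes each $\varphi(x_k)$ by at most $j$.
Since $j<\nu+3$ and $\nu\geq7$, we have $j/2+2<\nu$, and hence $d^{j/2+2}\log d\leq Cn$.
A union bound over the net and integration of the tail prove~\eqref{eq:rademacher}.
\end{proof}

For an operator $X(x)$ that may depend on the model, define the seminorm
\begin{align}
[X]_j=\sup_{I_1,\dots,I_j}\frac1{\bar s}\,\E\sup_{\mathrm{mod}}\frac1n\sum_k\|X(x_k)p(x_k)\|,
\end{align}
with the intervals, $p$, and $\bar s$ as in Lemma~\ref{lem:products}.
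For $j=0$, this means $p=\xi$ and $\bar s=1$.
The seminorm is unchanged if $X$ is multiplied from the left by a unitary.
By Lemma~\ref{lem:products} and the definition, respectively,
\begin{align}\label{eq:seminorm}
[\id]_j\leq C\quad(j\leq\kappa+1),\qquad
[XS_I]_j\leq s(|I|)\,[X]_{j+1}\quad(j\leq\kappa,\ |I|\leq\tau_{j+1}).
\end{align}

\begin{lemma}\label{lem:scales}
For $0\leq j\leq\kappa$ and $t>0$, the quantity $a_j(t)=\sup_{|I|\leq t}[V_I-\id]_j$ satisfies
\begin{align}
a_j(t)\leq C\big(s(t)+t/\tau_j\big).
\end{align}
\end{lemma}

\begin{proof}
We use the dyadic subdivision familiar from Young integration~\cite{young}.
Put $Z_I=V_I-\id+iS_I$ and $z_j(t)=\sup_{|I|\leq t}[Z_I]_j$.
Since $|v_t^\top x|\leq\sqrt d$, we have $z_j(t)\leq Cdt^2$.
By~\eqref{eq:seminorm},
\begin{align}\label{eq:az}
a_j(t)\leq Cs(t)+z_j(t)\qquad\text{for }t\leq\tau_{j+1}.
\end{align}
As in Lemma~\ref{lem:basic}, $a_j$ is subadditive.
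Splitting an interval into arbitrarily short pieces therefore gives $a_j(t)\leq Ct$.
Since $\tau_\kappa\leq1$, this proves the claim for $j=\kappa$.

Now let $j<\kappa$ and assume the claim for $j+1$.
If $I$ consists of $I'$ followed by $I''$, then
\begin{align}
Z_I=V_{I''}Z_{I'}+Z_{I''}-i(V_{I''}-\id)S_{I'} .
\end{align}
By~\eqref{eq:seminorm}, $z_j(2t)\leq2z_j(t)+s(t)a_{j+1}(t)$ for $t\leq\tau_{j+1}$.
We iterate this along $t_i=2^{-i}t$ and use $z_j(t_i)/t_i\to0$.
For $t\leq\tau_{j+1}$, we obtain
\begin{align}
\frac{z_j(t)}{t}\leq\sum_{i\geq1}\frac{s(t_i)a_{j+1}(t_i)}{2t_i}
\leq C\sum_{i\geq1}\Big(\min\{t_i,\epsilon^2\}+\frac{\epsilon\sqrt{t_i}}{\tau_{j+1}}\Big)
\leq C\Big(\epsilon^2\log d+\frac{\epsilon}{\sqrt{\tau_{j+1}}}\Big)\leq\frac{C}{\tau_j}.
\end{align}
The third inequality uses $\tau_{j+1}/\epsilon^2\leq d$.
The last one uses~\eqref{eq:scales} and $\epsilon^2\log d\leq C\epsilon^2g\leq C/\tau_j$.
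With~\eqref{eq:az}, this proves the claim for $t\leq\tau_{j+1}$.
For larger $t$, subadditivity gives
\begin{align}
a_j(t)\leq\frac{2t}{\tau_{j+1}}a_j(\tau_{j+1})\leq Ct\Big(\frac{\epsilon}{\sqrt{\tau_{j+1}}}+\frac1{\tau_j}\Big)\leq\frac{Ct}{\tau_j}.
\end{align}
\end{proof}

Lemma~\ref{lem:scales} yields $a_0(T)\leq C(\epsilon\sqrt T+T/\tau_0)=C((Ag)^{-1/2}+1/A)\leq C/A$.
Let $\hat\Gamma=\frac1n\sum_kx_kx_k^\top$.
The fraction of points with $\|P_mx_k\|>r\sqrt d$ is at most $\operatorname{tr}(P_m\hat\Gamma)/(r^2d)$.
For a fixed encoding, $\E\operatorname{tr}(P_m\hat\Gamma)=m$.
For $\nu\geq7$, we use $\operatorname{tr}(P_m\hat\Gamma)\leq m\|\hat\Gamma\|$ and $\E\|\hat\Gamma-\id\|_{\mathrm{HS}}^2\leq d^2/n\leq1$.
In both cases, \eqref{eq:ftostate} and the argument of Appendix~\ref{app:lawproof} give
\begin{align}
\E\sup\max\{\mu(r),0\}\leq2a_0(T)+\frac{4m}{r^2d}\leq\frac CA+\frac{4c_1}{r^2}.
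\end{align}
Here the supremum is over the balanced labelings and over the models in question with encoding norm at most $T$.
Choose $A$ and $c_1$ so that the right-hand side is at most $\alpha/2$.
By Markov's inequality, all these models have $\mu(r)<1/2$ with probability at least $1-\alpha$.
Finally, $2\sqrt d\,T\geq cd^{1-\gamma/2}$ for a constant $c>0$, which proves parts 2 and 3. \hfill$\square$

\end{document}
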